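# An Optimal Logarithmic Ratio for Online Survivable Network Design with Connectivity Loss 2 + ε

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the online *survivable network design problem* (SNDP), an undirected graph with $n$ vertices, $m$ edges and non-negative edge costs is known in advance. Demands $(s,t,r)$ arrive one by one, and we must buy edges, each at most once, so that $s$ and $t$ are joined by $r$ edge-disjoint paths. Dehghani, Ehsani, Hajiaghayi, Liaghat, and Seddighin [5] (ICALP'18) show that a greedy algorithm is $O(\log^2 n\log k)$-competitive if it only has to provide a $1/(2+\epsilon)$ fraction of each requirement, where $k$ is the largest requirement. Hajiaghayi and Seddighin [10] reduce the connectivity loss to $1+\epsilon$ with a randomized $O(\log n\log^2 m)$-competitive algorithm.

We determine the best deterministic competitive ratio at loss $2+\epsilon$, up to a constant factor. For every fixed $\epsilon>0$, we give a deterministic polynomial-time algorithm that provides $\lceil r/(2+\epsilon)\rceil$ paths to every demand and pays $O(\log p)$ times the optimum for the full requirements. Here $p\le n$ is the number of distinct terminals. Pairs and requirements are arbitrary, and the ratio does not depend on $k$, even in multigraphs. It matches the lower bound for online Steiner tree. The constant 2 is also best possible for a guarantee in terms of $p$, since every constant loss below 2 forces a ratio of $\Omega(p)$ on sufficiently large graphs.

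**Keywords and phrases** survivable network design, online algorithms, bi-criteria, splitting off

## 1 Introduction

An instance of the *survivable network design problem* (SNDP) consists of an undirected multigraph $G=(V,E)$, costs $c:E\to\mathbb R^{\ge0}$, and demands $(s,t,r)$, where $s\ne t$ and $r$ is a positive integer. A solution is a set of edges that contains $r$ edge-disjoint paths between $s$ and $t$ for every demand. We assume that $E$ is a solution. The endpoints of the demands are called *terminals*. We write $n=|V|$, $m=|E|$, $p$ for the number of distinct terminals, and $k$ for the largest requirement.

Let $\delta(S)$ be the set of edges leaving a vertex set $S$. The optimal cost is at least $LP$, the minimum of $c(x)=\sum_e c(e)x_e$ over all $x\in[0,1]^E$ such that

$$x(\delta(S))\ge r\qquad\text{for every demand }(s,t,r)\text{ and every }S\text{ separating }s\text{ from }t .$$

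In the *online* problem, $G$ and $c$ are known and the demands arrive one at a time. Each must be served on arrival, and purchases are irrevocable.

The case $k=1$ is well understood. Imase and Waxman [11] (SIAM'91) show that the competitive ratio of online Steiner tree is $\Theta(\log p)$. For Steiner forest, Awerbuch, Azar, and Bartal [1] (TCS'04) prove that greedy is $O(\log^2p)$-competitive. Berman and Coulston [3] (STOC'97) reach the optimal $O(\log p)$ by also connecting some nearby terminals that no demand asked to connect.

For general requirements, Gupta, Krishnaswamy, and Ravi [9] (SIAM'12) give a randomized $\tilde O(k\log^3n)$-competitive algorithm. Better ratios are known when the requirements are relaxed. An algorithm is *$(\alpha,\beta)$-competitive* if it provides at least $\lfloor r/\beta\rfloor$ paths to every demand and pays at most $\alpha$ times the optimum for the full requirements. We call $\beta$ the *loss*.

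Naor, Panigrahi, and Singh [15] (FOCS'11) obtain $(O(k\log n/\epsilon),2+\epsilon)$ for *single-source* instances, in which all demands share an endpoint. The closest work to ours is that of Dehghani, Ehsani, Hajiaghayi, Liaghat, and Seddighin [5] (ICALP'18). Their *scaled greedy* algorithm buys a cheapest set of edges meeting each relaxed requirement. They show that it is $(O(\log^2n\log_{1+\epsilon}k),2+\epsilon)$-competitive, and they save one factor $\log n$ for a single source. For *uniform* instances, in which all requirements are equal, they achieve loss exactly 2 without the factor $\log k$.

Recently, Hajiaghayi and Seddighin [10] (arXiv'26) gave a randomized $(O(\epsilon^{-1}\log n\log^2m),1+\epsilon)$-competitive algorithm. Their ratio drops to $O(\epsilon^{-1}\log n)$ for uniform instances with $k=\Omega(n)$.

Thus the known ratios for general instances with constant loss have three logarithmic factors, while the lower bound has one. We close this gap for every constant loss above 2.

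### 1.1 Our Results and Techniques

A better analysis of scaled greedy cannot close the gap. Gholami, Hajiaghayi, Hajiaghayi, and Jabbarzade [8] (arXiv'26) prove that greedy has ratio $\Theta(\log p\log\log p)$ for Steiner forest. Tripling every edge and setting all requirements to 3 transfers their lower bound to $(2+\epsilon)$-scaled greedy, for $0<\epsilon\le1$. We therefore add a second phase to the greedy algorithm.

#### 1.1.1 An Optimal Ratio for Loss Above Two

▶ **Theorem 1.** *For every fixed $0<\epsilon\le1$, there is a deterministic polynomial-time algorithm for online SNDP that provides at least $\lceil r/(2+\epsilon)\rceil$ edge-disjoint paths to every demand $(s,t,r)$ at total cost $O(\epsilon^{-4}\log p)\cdot LP$. In particular, it is $(O(\log n),2+\epsilon)$-competitive. On uniform instances its cost is $O(\epsilon^{-2}\log p)\cdot LP$.*

The algorithm needs no advance knowledge of $p$, $k$ or $LP$. The table compares the guarantees for constant $\epsilon$.

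| Demands | Loss | Ratio | Reference |
|---|---|---|---|
| general | $1$ | $\tilde O(k\log^3n)$, randomized | [9] |
| general | $1+\epsilon$ | $O(\log n\log^2m)$, randomized | [10] |
| uniform | $2$ | $O(\log^2n)$ | [5] |
| uniform, single-source | $2$ | $O(\log n)$ | [5] |
| single-source | $2+\epsilon$ | $O(\log n\log k)$ | [5] |
| general | $2+\epsilon$ | $O(\log^2n\log k)$ | [5] |
| general | $2+\epsilon$ | $O(\log p)$ | Theorem 1 |

Theorem 1 does not subsume the first four rows, whose loss is smaller. Taking $\epsilon=1$ and tripling every purchase gives the full requirements with constant congestion.

▶ **Corollary 2.** *If the online algorithm may buy up to three copies of each edge, it can meet all requirements in full, deterministically, at $O(\log p)$ times the cost of an optimal solution that uses each edge at most once.*

Our algorithm rounds the requirements to geometric levels and serves each demand greedily, one path at a time. It then marks the two endpoints with the level and with the cost scale $R$ of the most expensive step. Finally, it buys augmentations of cost at most $R$ between terminals with the same mark, until none is left below the target connectivity. Extra purchases within a cost scale are the idea of Berman and Coulston [3].

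We show that each scale costs $O(LP)$. The difficulty is that a terminal may have many cheap paths to the other terminals, each ending at a different one. Such a terminal is close to a set of terminals, but not evidently close to any member of it. An uncrossing argument (Lemma 8) resolves this. If each connectivity class has a cheap augmentation toward the union of the other classes, then two of these augmentations together raise the connectivity of a pair.

Next, we decompose a fractional solution into closed trails and cut them into short pieces. We define a weight on sets of terminals in terms of the pieces that they meet. When the weights of two sets overlap by more than the target connectivity, the sets have a cheap augmentation. Together with Lemma 8, this gives a bounded potential that rises with every expensive demand. A terminal with requirement $r$ has weight about $r/2$, which is the source of the factor 2.

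The trails play the role of the fractional Steiner forest packing in [5]. We obtain them by splitting off, a tool that Chekuri and Shepherd [4] also use to decompose network design solutions. To *split off* a vertex $v$, we pair up its edges, replace each pair $uv,vu'$ by an edge $uu'$, and delete $v$.

▶ **Theorem 3** (Lovász [13]; see also Mader [14]). *In a loopless multigraph whose degrees are all even, any vertex $v$ can be split off so that the edge-connectivity between every two vertices other than $v$ is preserved.*

To remove the factor $\log k$, we use one decomposition for many levels at once and charge each part of it only to the highest level that visits it. Lower levels pay instead in proportion to the number of higher-level terminals. These payments form a geometric series.

#### 1.1.2 Limits on the Ratio and the Loss

Simple adaptations of the constructions in [11] and [9] show that neither the logarithm nor the constant 2 in Theorem 1 can be improved.

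▶ **Theorem 4.** *Let $\beta\ge1$ be a constant, and consider an $(\alpha,\beta)$-competitive algorithm for uniform single-source instances with $p$ terminals.*

1. *If the algorithm is deterministic, then $\alpha=\Omega(\log p)$.*
2. *If $\beta<2$, then $\alpha=\Omega(p)$, even if the algorithm is randomized.*

The graphs in part 2 have $2^{\Theta(p)}$ vertices. Hence part 2 does not exclude a ratio of $O(\log n)$ for loss below 2, and we leave that question open.

### 1.2 Further Related Work

Offline SNDP has a 2-approximation by Jain [12] (Combinatorica'01). When arbitrarily many copies of an edge may be bought, Umboh [17] (SODA'15) gives an $O(\log p)$-competitive algorithm, also with no dependence on $k$. It sends a whole requirement along copies of a single path, which is impossible in our setting. Bamas, Drygala, and Maggiori [2] (SODA'22) analyze greedy for Steiner forest on restricted classes of inputs.

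For online augmentation of a fixed graph by one unit of connectivity, logarithmic ratios are due to Naor, Umboh, and Williamson [16] (ICALP'19) for trees, Garg and Subramanian [7] (SODA'26) for unit costs, and Garg, Hommelsheim, and Lindermayr [6] (arXiv'26) for general costs.

## 2 Uniform SNDP

This section presents the algorithm and proves its guarantee for uniform instances. The algorithm and the lemmas are stated for arbitrary requirements, so that Section 3 can reuse them.

For $H\subseteq E$, let $d_H(S)=|H\cap\delta(S)|$. For non-empty $A,B\subseteq V$, let $\lambda_H(A,B)$ be the minimum of $d_H(S)$ over $A\subseteq S\subseteq V\setminus B$. It is $\infty$ if $A$ and $B$ intersect. For each $j$, the relation $\lambda_H(u,v)\ge j$ is an equivalence relation, and we call its classes *$j$-classes*.

An *augmentation* of a pair $u,v$ is a set $F\subseteq E\setminus H$ with $\lambda_{H\cup F}(u,v)>\lambda_H(u,v)$. A cheapest one can be found by a minimum-cost flow computation in which the edges of $H$ are free.

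We may assume that $\epsilon$ is rational. Put $\gamma=\epsilon/16$. The *level* of a demand $(s,t,r)$ is the number $\rho=(1+\gamma)^j$, with $j\in\mathbb Z^{\ge0}$, such that $\rho\le r<(1+\gamma)\rho$. The *target* of level $\rho$ is

$$q_\rho=\lceil(1/2-2\gamma)\rho\rceil .$$

We have $1\le q_\rho\le\rho$. Since $(1/2-2\gamma)(2+\epsilon)\ge1+\gamma$, we also have $q_\rho\ge\lceil r/(2+\epsilon)\rceil$.

---

**Algorithm 1: Greedy with Marks**

**Input:** A graph $G$ with costs, and demands arriving online.

**Output:** A set $H$ in which every demand of level $\rho$ has $q_\rho$ edge-disjoint paths.

**Offline Process:**

1. Set $H=\emptyset$. All sets $\mathrm{Mark}(\rho,R)$ are initially empty.

**Online Scheme, for a demand $(s,t,r)$ of level $\rho$:**

1. While $\lambda_H(s,t)<q_\rho$, add a cheapest augmentation of $s,t$ to $H$.
2. If Step 1 cost nothing, wait for the next demand.
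3. Let $R$ be the integer power of 2 such that the most expensive augmentation in Step 1 had cost in $[R,2R)$. Add $s$ and $t$ to $\mathrm{Mark}(\rho,R)$.
4. While some pair $u,v\in\mathrm{Mark}(\rho,R)$ with $\lambda_H(u,v)<q_\rho$ has an augmentation of cost at most $R$, add that augmentation to $H$.

---

Step 1 guarantees the promised connectivity. Every augmentation buys a new edge, so the running time is polynomial. A demand that reaches Step 3 is called *paying*, and $R$ is its *scale*.

▶ **Theorem 5.** *On uniform instances, Algorithm 1 has cost $O(\epsilon^{-2}\log p)\cdot LP$.*

The proof has two parts. We first charge all purchases to the paying demands, and then count the paying demands of each scale.

▶ **Lemma 6.** *Each level has at most $p-1$ paying demands. If paying demand $i$ has level $\rho_i$ and scale $R_i$, then the total cost is at most $4\sum_i\rho_iR_i$.*

**Proof.** A paying demand of level $\rho$ merges two $q_\rho$-classes of terminals, which proves the first statement. In Step 1, demand $i$ makes at most $q_{\rho_i}\le\rho_i$ augmentations, of total cost at most $2\rho_iR_i$.

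For Step 4 we count connectivity classes, as is also done in [10]. Suppose that $T$ paying demands have level $\rho$ and scale $R$. Sum the number of $j$-classes of the final set $\mathrm{Mark}(\rho,R)$ over $j=1,\dots,q_\rho$. This sum starts at no more than $2Tq_\rho$ and never increases. Every augmentation in Step 4 for $(\rho,R)$ decreases it. These augmentations therefore cost at most $2T\rho R$ in total. ◀

We say that a rational vector $x\in[0,1]^E$ *supports* a demand of level $\rho$ if $x(\delta(S))\ge(1-\gamma)\rho$ for every $S$ that separates its endpoints. The main lemma is the following. Its last sum vanishes when there is only one level.

▶ **Lemma 7.** *Let $I$ be a set of paying demands of the same scale $R$, all supported by $x$. Let $T_\rho$ and $T_{>\rho}$ count the demands of $I$ of level $\rho$ and of level above $\rho$, respectively. Summing over the levels that occur in $I$,*

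$$\frac\gamma4\sum_\rho\rho\,T_\rho\ \le\ \frac{6\,c(x)}{\gamma R}+\sum_\rho\rho\,T_{>\rho}.$$

We begin its proof with the tool that turns augmentations between sets into an augmentation of a pair.

▶ **Lemma 8.** *Let $U\subseteq V$ with $|U|\ge2$, let $\lambda=\min_{u,v\in U}\lambda_H(u,v)$, and let $A_1,\dots,A_\ell$ be the $(\lambda+1)$-classes of $U$ in $H$. Suppose that for each $i$ we have a set $F_i\subseteq E$ with*

$$\lambda_{H\cup F_i}(A_i,U\setminus A_i)>\lambda .$$

*Then there are $i\ne j$ such that $\lambda_{H\cup F_i\cup F_j}(u,v)>\lambda$ for all $u\in A_i$ and $v\in A_j$.*

**Proof.** Note that $\ell\ge2$, and that a cut with at most $\lambda$ edges of $H$ splits no class. Suppose that the conclusion fails. Then for all $i\ne j$ there is a set $S_{ij}$ that contains $A_j$, avoids $A_i$, and has $d_{H\cup F_i\cup F_j}(S_{ij})\le\lambda$.

Call $S\subseteq V$ *$i$-tight* if it meets $U$, avoids $A_i$, and has $d_{H\cup F_i}(S)\le\lambda$. If two $i$-tight sets share a vertex of $U$, their intersection splits $U$ and so has cut value at least $\lambda$. By submodularity, their union is $i$-tight.

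It follows that the maximal sets of the form $S\cap U$, with $S$ $i$-tight, are pairwise disjoint. Call them the *branches* of $i$. The sets $S_{ij}$ show that these branches cover $U\setminus A_i$. By the choice of $F_i$, no branch equals $U\setminus A_i$. Hence every $i$ has at least two branches.

Among all branches of all indices, choose one of minimum size, say the branch $X$ of $i$. It contains some class $A_j$. Put $S=S_{ij}$. Since $S$ is $i$-tight and meets $X$, we have $S\cap U\subseteq X$. Since $V\setminus S$ is $j$-tight, $U\setminus S$ lies in a single branch of $j$. Any other branch of $j$ is then contained in $(S\cap U)\setminus A_j$, which is a proper subset of $X$. This contradicts the choice of $X$. ◀

From now until the end of the proof of Lemma 7, fix $I$, $R$ and $x$. Number the demands of $I$ as $1,\dots,N$ in non-increasing order of level, breaking ties by arrival time.

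Choose a positive integer $M$ such that every $Mx_e$ is an even integer. Let $G^*$ be the multigraph with $Mx_e$ copies of each edge $e$. For each demand $i$, add two new vertices $a_i$ and $b_i$, called its *ports*. Join $a_i$ to $s_i$, and $b_i$ to $t_i$, by $2\lceil M\rho_i\rceil$ edges of cost zero each. All degrees in $G^*$ are even, and the edge-connectivity between $a_i$ and $b_i$ is at least $(1-\gamma)M\rho_i$.

Let $P_i$ be the set of ports of demands $1,\dots,i$. For a set $A$ of ports, let $\bar A\subseteq V$ be the set of terminals to which they are attached.

▶ **Lemma 9.** *The edges of $G^*$ can be partitioned into oriented closed trails with the following property. For every $i$ and $u\in\{a_i,b_i\}$, there are at least $(1-\gamma)M\rho_i/2$ visits to $u$ after which the next visit of the trail to $P_i$ is not at $u$.*

**Proof.** Apply Theorem 3 to the vertices of $V$ one at a time, and then to $a_N,b_N,a_{N-1},b_{N-1},\dots$ in this order. Every edge created along the way represents a trail of $G^*$. Whenever a loop appears, remove it and record its closed trail. Degrees remain even, and eventually every edge belongs to exactly one recorded trail. Orient these trails arbitrarily.

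Consider the moment when the remaining vertex set is $P_i$. Connectivity has been preserved, so $u$ has degree at least $(1-\gamma)M\rho_i$. Each edge at $u$ represents a stretch of a recorded trail that joins $u$ to another vertex of $P_i$ and has no interior visit to $P_i$. On a closed trail, equally many stretches of this kind enter and leave $u$. Hence at least $(1-\gamma)M\rho_i/2$ of them leave $u$. ◀

Put $\Lambda=\gamma R/3$, and regard each trail as a circle on which every edge has length equal to its cost. On a trail of length $L>\Lambda$, place $\lceil L/\Lambda\rceil\le2L/\Lambda$ equally spaced *breakpoints*, shifted so that none is at a vertex. They divide the trail into *cells* of length at most $\Lambda$. The other trails get no breakpoints and have no cells. The trails have total length $Mc(x)$, so

$$\#\text{cells}\ \le\ \frac{6Mc(x)}{\gamma R}.\tag{1}$$

Now fix a level $\rho$ that occurs in $I$, and write

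$$T=T_\rho,\qquad q=q_\rho,\qquad\sigma=(1-\gamma)\rho/2,\qquad\kappa=(1/2-\gamma)\rho .$$

Let $Z$ be the set of ports of higher levels, so that $|Z|=2T_{>\rho}$. For $0\le\tau\le T$, let $W_\tau$ be the set of ports of the first $\tau$ demands of level $\rho$. By our ordering, if the $\tau$-th of these demands has number $i$, then $P_i=Z\cup W_\tau$.

Cut the trails at all breakpoints and at all visits to $Z$. This produces *pieces* of length at most $\Lambda$. A trail that is not cut at all is a *closed* piece, and the other pieces are *open*.

We group the open pieces into *bundles*. An open piece with an end in $Z$ is assigned to one such end, and the pieces assigned to the same $z\in Z$ form a bundle. Every other open piece is a whole cell that does not visit $Z$, and it forms a bundle by itself.

Let $X\subseteq W_\tau$. Consider a stretch of a piece from one visit to $X$ to the next visit to $X$ on that piece. On a closed piece "next" is cyclic, so the two visits may coincide. We call the stretch a *$\tau$-gap* of $X$ if it contains a visit to $W_\tau\setminus X$. Let $g_\tau(X)$ be the number of $\tau$-gaps of $X$, and let $n_{\mathcal B}(X)$ be the number of pieces in bundle $\mathcal B$ that visit $X$. The *weight* of $X$ is

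$$w_\tau(X)=\frac1M\Big(g_\tau(X)+\sum_{\mathcal B}\min\{M\sigma,\ n_{\mathcal B}(X)\}\Big).$$

▶ **Lemma 10.** *Let $1\le\tau\le T$.*

1. *Each port $u$ of the $\tau$-th demand of level $\rho$ has $w_\tau(\{u\})\ge\sigma$.*
2. *Every $X\subseteq W_\tau$ has $w_\tau(X)\ge w_{\tau-1}(X\cap W_{\tau-1})$.*
3. *We have $w_T(W_T)\le\rho\,T_{>\rho}+\nu_\rho/M$, where $\nu_\rho$ is the number of cells that visit $W_T$ but not $Z$.*

**Proof.** For part 1, take the at least $M\sigma$ visits to $u$ given by Lemma 9. No piece visits $Z$ in its interior. Therefore each of these visits either starts a $\tau$-gap of $\{u\}$ or is the last visit to $u$ on an open piece. This gives $g_\tau(\{u\})+\sum_{\mathcal B}n_{\mathcal B}(\{u\})\ge M\sigma$. The inequality survives truncating each $n_{\mathcal B}$ at $M\sigma$.

For part 2, a $(\tau-1)$-gap of $X\cap W_{\tau-1}$ has both ends in $X$ and contains a visit to $W_\tau\setminus X$. So it contains a $\tau$-gap of $X$. Distinct gaps have disjoint interiors, and each $n_{\mathcal B}$ is monotone, so the claim follows.

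For part 3, the set $W_T$ has no $T$-gaps. The bundles of the vertices in $Z$ contribute at most $\sigma|Z|\le\rho T_{>\rho}$. The other bundles contribute at most $\nu_\rho/M$. ◀

Define the *overlap* of disjoint non-empty sets $A,B\subseteq W_\tau$ as

$$\mu_\tau(A,B)=w_\tau(A)+w_\tau(B)-w_\tau(A\cup B).$$

A large overlap yields a cheap augmentation, whichever edges have been bought.

▶ **Lemma 11.** *Suppose that $\mu_\tau(A,B)\ge\kappa$. Let $H\subseteq E$, and let $\lambda$ be an integer with $0\le\lambda<q$ and $\lambda_H(\bar A,\bar B)\ge\lambda$. Then some $F\subseteq E\setminus H$ of cost at most $R/3$ satisfies $\lambda_{H\cup F}(\bar A,\bar B)>\lambda$.*

**Proof.** We first find at least $M\mu_\tau(A,B)$ edge-disjoint trails in $G^*$ between $A$ and $B$, each of cost at most $2\Lambda$.

On each piece, list the visits to $A\cup B$ in order, cyclically if the piece is closed. An *alternation* is a stretch between consecutive visits in this list with one end in $A$ and the other in $B$. Let $y$ be the total number of alternations. They are edge-disjoint trails between $A$ and $B$, each of cost at most $\Lambda$.

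A gap of $A$ with no visit to $B$ is also a gap of $A\cup B$. The same holds with $A$ and $B$ exchanged, and all these gaps are distinct. The remaining gaps of $A$ and of $B$ correspond to the maximal blocks of visits to one set that have visits to the other set on both sides. On a closed piece, the number of such blocks equals the number of alternations. On an open piece that visits both sets, it is one less. So if $y'$ open pieces visit both sets, then

$$g_\tau(A)+g_\tau(B)-g_\tau(A\cup B)\le y-y'.\tag{2}$$

Next consider a bundle in which $n_A$ pieces visit $A$ but not $B$, $n_B$ pieces visit $B$ but not $A$, and $n_{AB}$ pieces visit both. Its contribution to $M\mu_\tau(A,B)$ is

$$\min\{M\sigma,n_A+n_{AB}\}+\min\{M\sigma,n_B+n_{AB}\}-\min\{M\sigma,n_A+n_B+n_{AB}\}.$$

The third minimum is at least each of the first two, so the contribution is at most $n_{AB}+\min\{n_A,n_B\}$. The numbers $n_{AB}$ sum to $y'$ over all bundles. Together with (2), this gives

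$$M\mu_\tau(A,B)\le y+\sum_{\text{bundles}}\min\{n_A,n_B\}.$$

A bundle with $\min\{n_A,n_B\}>0$ has at least two pieces, so its pieces have a common end $z\in Z$. Match $\min\{n_A,n_B\}$ pieces of the first kind with pieces of the second kind, and join each pair at $z$. Each pair contains a trail between $A$ and $B$ of cost at most $2\Lambda$. These pieces contain no alternations, so all the trails we have found are edge-disjoint.

We now construct $F$. If $\lambda_H(\bar A,\bar B)>\lambda$, take $F=\emptyset$. Otherwise $\bar A$ and $\bar B$ are disjoint and $\lambda_H(\bar A,\bar B)=\lambda$. Each port has a single neighbor, so deleting the edges at ports turns our trails into walks in $G$ between $\bar A$ and $\bar B$. Send $1/M$ units of flow along each walk. The load on an edge $e$ is at most $x_e\le1$. After scaling down, we have a flow of value $\kappa$ and cost at most $2\Lambda\kappa\le\Lambda\rho$.

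Let $\varphi(f)$ be the minimum cost of a flow of value $f$ from $\bar A$ to $\bar B$ in $G$, with unit capacities and with the edges of $H$ free. The function $\varphi$ is convex, it is linear between consecutive integers, and $\varphi(\lambda)=0$. Moreover, $\lambda\le q-1<(1/2-2\gamma)\rho$, so $\kappa-\lambda>\gamma\rho$. Therefore

$$\varphi(\lambda+1)\le\frac{\varphi(\kappa)}{\kappa-\lambda}\le\frac{\Lambda\rho}{\gamma\rho}=\frac R3 .$$

Take $F$ to be the edges outside $H$ in an optimal integral flow of value $\lambda+1$. ◀

We can now use Step 4. Let $H_\tau$ be the algorithm's solution just after it finishes the $\tau$-th demand of level $\rho$ in $I$. Partition $W_\tau$ by placing two ports together if their terminals are in the same $q$-class of $H_\tau$. Call this partition $\mathcal P_\tau$, and let $\mathcal P_0$ be empty.

▶ **Lemma 12.** *For any $j\ge1$ distinct classes $X_1,\dots,X_j\in\mathcal P_\tau$,*

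$$w_\tau(X_1\cup\dots\cup X_j)\ \ge\ \sum_{i=1}^jw_\tau(X_i)-(j-1)\kappa .$$

**Proof.** We use induction on $j$. The case $j=1$ is trivial. For $j\ge2$, let $U=X_1\cup\dots\cup X_j$, and let $\lambda<q$ be the minimum connectivity in $H_\tau$ between two vertices of $\bar U$. Group the ports of $U$ into sets $A_1,\dots,A_\ell$ according to the $(\lambda+1)$-classes of their terminals. Then $\ell\ge2$, and each $A_i$ is a union of some of $X_1,\dots,X_j$.

Suppose that $\mu_\tau(A_i,U\setminus A_i)\ge\kappa$ for every $i$. Lemma 11 then supplies the sets $F_i$ needed to apply Lemma 8 to $\bar U$, each of cost at most $R/3$. Hence two vertices of $\bar U$ have connectivity $\lambda<q$ in $H_\tau$ and an augmentation of cost at most $2R/3$. Both belong to $\mathrm{Mark}(\rho,R)$, so Step 4 would not have stopped at $H_\tau$.

Thus $w_\tau(U)>w_\tau(A_i)+w_\tau(U\setminus A_i)-\kappa$ for some $i$. Applying the induction hypothesis to $A_i$ and $U\setminus A_i$ finishes the proof. ◀

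**Proof of Lemma 7.** For the fixed level $\rho$, put $\eta=(\sigma-\kappa)/2=\gamma\rho/4$ and $\theta=\kappa+\eta=\sigma-\eta$. Define

$$\Phi_\tau=\sum_{X\in\mathcal P_\tau}\big(w_\tau(X)-\theta\big).$$

We have $\Phi_0=0$. Since $\theta\ge\kappa$, Lemma 12 gives $\Phi_T\le w_T(W_T)$. We will show that $\Phi_\tau\ge\Phi_{\tau-1}+\eta$ for $1\le\tau\le T$.

Let the $\tau$-th demand have endpoints $s,t$ and ports $a,b$. We first claim that if $X\in\mathcal P_{\tau-1}$ or $X=\emptyset$, then

$$\mu_\tau(\{a\},X\cup\{b\})<\kappa\qquad\text{or}\qquad\mu_\tau(\{b\},X\cup\{a\})<\kappa .\tag{3}$$

Let $H'\supseteq H_{\tau-1}$ be the solution just before the most expensive augmentation in Step 1 of this demand, where $H_0=\emptyset$. Let $\lambda=\lambda_{H'}(s,t)<q$. If (3) fails, two applications of Lemma 11 give a set $F$ of cost at most $2R/3$ such that

$$\lambda_{H'\cup F}(\{s\},\bar X\cup\{t\})>\lambda\qquad\text{and}\qquad\lambda_{H'\cup F}(\{t\},\bar X\cup\{s\})>\lambda .$$

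A cut with at most $\lambda$ edges of $H'$ cannot split $\bar X$. If it separates $s$ from $t$, it is therefore of one of these two kinds. So $F$ is an augmentation of $s,t$ in $H'$. But the cheapest such augmentation costs at least $R$. This contradiction proves (3).

Now take a class $Y\in\mathcal P_\tau$. Its intersection with $W_{\tau-1}$ is a union of classes $X_1,\dots,X_j$ of $\mathcal P_{\tau-1}$. If $j\ge1$, then Lemma 10(2) and Lemma 12 give

$$w_\tau(Y)-\theta\ \ge\ \sum_{i=1}^j\big(w_{\tau-1}(X_i)-\theta\big)+(j-1)\eta .\tag{4}$$

The ports $a$ and $b$ lie in a common class $Y^*$. Every other class has $j\ge1$, so by (4) it contributes at least as much as the classes it replaces. For $Y^*$ there are three cases.

- If $j\ge2$, then (4) gives a gain of at least $\eta$.
- If $j=1$, then $Y^*=X_1\cup\{a,b\}$. By symmetry, assume that the first alternative of (3) holds for $X_1$. Lemma 10 gives a gain of at least $2\eta$, because
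$$w_\tau(Y^*)>w_\tau(\{a\})+w_\tau(X_1\cup\{b\})-\kappa\ \ge\ w_{\tau-1}(X_1)+\sigma-\kappa .$$
- If $j=0$, then $Y^*=\{a,b\}$. By (3) with $X=\emptyset$ and Lemma 10(1), we have $w_\tau(Y^*)>2\sigma-\kappa>\sigma$. The new class contributes at least $\sigma-\theta=\eta$.

Thus $\Phi_\tau\ge\Phi_{\tau-1}+\eta$. By Lemma 10(3),

$$\frac\gamma4\,\rho\,T_\rho\ \le\ \Phi_T\ \le\ w_T(W_T)\ \le\ \rho\,T_{>\rho}+\frac{\nu_\rho}M .$$

The cells are the same for all levels, and a cell is counted in $\nu_\rho$ only for the highest level whose ports it visits. Summing over $\rho$ and using (1) completes the proof. ◀

**Proof of Theorem 5.** Let $\rho$ be the only level, and let $x$ be an optimal vertex of the linear program. It is rational and supports all demands. Put $C=24\,LP/\gamma^2$. By Lemma 7, the paying demands of any one scale contribute at most $C$ to $\sum_i\rho R_i$. In particular, $\rho R_i\le C$ for every $i$.

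There are fewer than $p$ paying demands, so those with $\rho R_i\le C/p$ contribute at most $C$ in total. The others have at most $\log_2p+1$ distinct scales. By Lemma 6, the cost is at most $4(\log_2p+2)\,C$. ◀

## 3 Non-uniform SNDP

With arbitrary requirements, a factor $\log k$ could enter the analysis in two places. Many levels may share a scale, and the range of relevant scales grows with the range of the levels. The next two lemmas deal with these in turn. Let

$$h=\lceil\log_{1+\gamma}(9/\gamma)\rceil,\qquad K=48h/\gamma^2=O\big(\epsilon^{-3}\log(2/\epsilon)\big).$$

▶ **Lemma 13.** *If $I$ is a set of paying demands of the same scale $R$, all supported by $x$, then $\sum_{i\in I}\rho_iR\le K\,c(x)$.*

**Proof.** Divide $I$ into $h$ groups according to the residue of $\log_{1+\gamma}\rho_i$ modulo $h$. Fix one group, use the notation of Lemma 7 for it, and put $\Sigma=\sum_\rho\rho T_\rho$.

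Distinct levels in the group differ by a factor of at least $9/\gamma$. Hence its levels below any given level $\rho'$ of the group sum to at most $\rho'/(9/\gamma-1)\le\gamma\rho'/8$. It follows that

$$\sum_\rho\rho\,T_{>\rho}=\sum_{\rho'}T_{\rho'}\sum_{\rho<\rho'}\rho\ \le\ \frac\gamma8\,\Sigma .$$

Lemma 7 now gives $\gamma\Sigma/8\le6c(x)/(\gamma R)$, that is, $\Sigma R\le48c(x)/\gamma^2$. Summing over the $h$ groups proves the lemma. ◀

Let $Q=\lceil p^2/\gamma\rceil$. For $j\ge0$, *window* $j$ consists of the paying demands whose level lies in $[Q^j,Q^{j+1})$. We show that the windows can share an optimal solution with little overlap.

▶ **Lemma 14.** *There are vectors $x^0,x^1,\dots$ such that $x^j$ supports every demand in window $j$ and $\sum_jc(x^j)\le2\,LP$.*

**Proof.** Take a rational optimal solution $x$ of the linear program, and choose $M$ so that all $Mx_e$ are even integers. Let $G_{-1}$ have $Mx_e$ copies of each edge $e$. Let $V_j$ be the set of endpoints of the demands in windows $j$ and higher, so that $|V_j|\le p$.

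Obtain $G_j$ from $G_{j-1}$ by splitting off all vertices outside $V_j$ using Theorem 3, discarding loops as they appear. The edges of $G_j$ represent edge-disjoint trails of $G_{-1}$. For $i<j$, the trail of an edge of $G_i$ is either contained in one trail of $G_j$ or edge-disjoint from all of them.

We define subgraphs $J_j\subseteq G_j$ in increasing order of $j$. First delete from $G_j$ every edge whose trail contains the trail of an edge of some $J_i$ with $i\le j-2$. Then, for each pair of vertices with more than $MQ^{j+1}$ remaining parallel edges, keep only $MQ^{j+1}$ of them. The result is $J_j$.

Each $J_i$ has at most $p^2MQ^{i+1}/2$ edges. So the number of edges deleted in the first step is at most

$$\sum_{i\le j-2}\frac{p^2MQ^{i+1}}2\ \le\ p^2MQ^{j-1}\ \le\ \gamma MQ^j .$$

Consider a cut of $G_j$ that separates a demand of level $\rho$ in window $j$. It has at least $M\rho$ edges, and at least $(1-\gamma)M\rho$ of them survive the first step. If the second step removes any edge of the cut, then at least $MQ^{j+1}>M\rho$ edges of the cut remain. Hence the endpoints of the demand have connectivity at least $(1-\gamma)M\rho$ in $J_j$.

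Let $x^j_e$ be $1/M$ times the number of copies of $e$ on the trails of $J_j$. Then $x^j\le x$. Edge-disjoint paths in $J_j$ expand to edge-disjoint trails in $G_{-1}$, so $x^j$ supports window $j$. Finally, a copy of an edge can be used by both $J_i$ and $J_j$ only if $|i-j|\le1$. Thus $\sum_jx^j\le2x$. ◀

**Proof of Theorem 1.** Connectivity, running time and the uniform case were established in Section 2. It remains to bound the cost in general.

Fix a window $j$, and put $C_j=K\,c(x^j)$ with $x^j$ from Lemma 14. The window spans at most $1+\log_{1+\gamma}Q\le3\gamma^{-1}\ln Q$ levels. By Lemma 6, it contains at most $3p\gamma^{-1}\ln Q\le Q^2$ demands.

By Lemma 13, the demands of any one scale in this window contribute at most $C_j$ to $\sum_i\rho_iR_i$. Their levels are at least $Q^j$, so every scale that occurs is at most $C_j/Q^j$. The demands of scale at most $C_j/Q^{j+3}$ together contribute at most

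$$Q^2\cdot Q^{j+1}\cdot\frac{C_j}{Q^{j+3}}=C_j .$$

The remaining demands have at most $3\log_2Q+1$ distinct scales. Summing over the windows,

$$\begin{aligned}
c(H)&\le4\sum_i\rho_iR_i&&\textit{Lemma 6}\\
&\le4\,(3\log_2Q+2)\,K\sum_jc(x^j)\\
&\le8\,(3\log_2Q+2)\,K\cdot LP .&&\textit{Lemma 14}
\end{aligned}$$

The factor in front of $LP$ is $O(\epsilon^{-3}\log(2/\epsilon)\log(p/\epsilon))=O(\epsilon^{-4}\log p)$. ◀

## 4 Hardness Instances

Both bounds in Theorem 4 come from multiplying the edges of a known instance.

**Proof of Theorem 4.** For part 1, recall that every deterministic online Steiner tree algorithm has ratio $\Omega(\log p)$ [11]. Given a Steiner tree instance, replace each edge by $\lceil\beta\rceil$ parallel copies, and give every demand requirement $\lceil\beta\rceil$. The algorithm must still connect every terminal to the source, and the optimum grows by a factor of at most $\lceil\beta\rceil$. Hence $\alpha=\Omega(\log p)$.

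For part 2, we adapt the instance of Gupta, Krishnaswamy, and Ravi [9] for requirement two. Let $d=\lceil\beta/(2-\beta)\rceil$, so that $\lfloor2d/\beta\rfloor\ge d+1$. Take a complete binary tree of depth $D=p-1$ with root $v_0$, and replace each tree edge by $d$ parallel edges of cost zero. Join each leaf to $v_0$ by $d$ parallel *links* of cost one.

Choose a uniformly random root-to-leaf path $v_0,v_1,\dots,v_D$, and present the demands $(v_0,v_i,2d)$ for $i=1,\dots,D$. The tree edges and the $d$ links at $v_D$ serve all demands: each $v_i$ has $d$ paths going up the tree and $d$ paths going down and through these links. So the optimum is at most $d$.

Let $N_i$ be the number of links at leaves in the subtree of $v_i$ that the algorithm owns after demand $i$. Only $d$ tree edges leave this subtree, so $N_i\ge1$. The child $v_{i+1}$ is uniformly random given the history. In expectation, therefore, half of these $N_i$ links lie in its subtree. The expected cost of the algorithm is thus at least

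$$\mathbb E[N_1]+\sum_{i=1}^{D-1}\Big(\mathbb E[N_{i+1}]-\tfrac12\,\mathbb E[N_i]\Big)\ \ge\ \frac12\sum_{i=1}^D\mathbb E[N_i]\ \ge\ \frac D2 .$$

Hence $\alpha\ge(p-1)/(2d)=\Omega(p)$. ◀
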